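\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb,amsfonts,a4wide}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{pr}[thm]{Proposition}

\def\E{{\mathbb E}}
\def\P{{\mathbb P}}
\def\eps{\epsilon}
\def\F{\overline F}

\begin{document}

\title[A dichotomy for extremes of random difference equations]{A dichotomy for the
extremes of random difference equations with light--tailed noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let $R_n=M_nR_{n-1}+Q_n$, where $(Q_n,M_n)$ are iid copies of $(Q,M)$ and
$\E\ln^+|Q|<\infty$. Suppose that $Q$ is unbounded above and lies in the Gumbel domain of
attraction with an auxiliary function decreasing to zero. We prove that the maxima of
$(R_n)$ have a double exponential limit for \emph{every} non--degenerate multiplier
$0<M\le1$, independent of $Q$ and with right endpoint 1, if and only if $-\ln\P(Q>x)$
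satisfies a doubling condition. This covers normal noise. The scale of the maxima at level
$x$ is then $1/s$, where $s>0$ solves $\E e^{s(Q-(1-M)x)}=1$. If doubling fails, there is no
limit law for a generic $M$. We also treat arbitrary, possibly dependent, $M>0$ and $Q\ge0$
with the usual logarithmic moments and an unbounded stationary law. The maxima then have a
limit law exactly when those of the associated independent sequence do. Under a condition on
the support of $M$, the extremal index exists exactly when the stationary tail is regularly
or rapidly varying.
\end{abstract}

\maketitle

\section{Introduction}
This paper is about the random difference equation
\begin{equation}\label{rde}
R_n=M_nR_{n-1}+Q_n,\qquad n\ge1,
\end{equation}
driven by iid copies $(Q_n,M_n)$ of a vector $(Q,M)$ and started from any $R_0$ independent
of them. We assume throughout that
\begin{equation}\label{conv}
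M>0,\qquad \E\ln^+M<\infty,\qquad \E\ln M<0,\qquad \E\ln^+|Q|<\infty.
\end{equation}
Then $R_n$ converges in distribution to the perpetuity
\begin{equation}\label{series}
R=\sum_{k\ge1}w_kQ_k,\qquad w_1=1,\quad w_k=M_1\cdots M_{k-1}.
\end{equation}
See \cite{vervaat,bdm} for this and for applications. When $M$ and $Q$ are independent,
\eqref{rde} is the first order autoregression with a random coefficient. Put
$R_n^*=\max_{1\le k\le n}R_k$. We say that the maxima \emph{have a limit law} if
$a_n(R_n^*-b_n)$ has a non--degenerate limit in distribution for some $a_n>0$ and $b_n$.

When $\P(M>1)>0$, and under moment and non--lattice conditions, $R$ has a power tail by the
theorem of Kesten \cite{kesten} and Goldie \cite{goldie}. From this de~Haan, Resnick,
Rootz\'en and de~Vries \cite{dhrrdv} derived a type II (Fr\'echet) limit and a formula for
the extremal index. Perfekt \cite{perfekt} extended the analysis to Markov chains whose
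marginal law is assumed to lie in a domain of attraction.

For $M\le1$ and light--tailed $Q$ the picture is much less complete. The line of work begun
by Goldie and Gr\"ubel \cite{gg} and continued in \cite{hw,k17,k18,lbk} gives the asymptotics
of $\ln\P(R>x)$ under regularity assumptions. This is too coarse to decide whether the maxima
have a limit law. Precise tails are known in special situations: for
$\operatorname{Beta}(\alpha,1)$ multipliers with $Q$ bounded above (see \cite{ii} and the
references there), and for exponential or exponential--like $Q$ (see \cite{bdim,haas,ms}).
Constant multipliers are covered by Rootz\'en's theory of moving averages \cite{r86}, for
smooth noise with tails like $e^{-x^r}$.

Hitczenko \cite{h} put forward the idea that a type I (Gumbel) limit should need no
regularity of $M$ at all. His theorem asserts such a limit for constant $Q$ and every
non--degenerate $0<M\le1$ with right endpoint 1. For constant $Q$ this is not true in that
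generality (see Remark~2 below). Our main result is that the idea is nevertheless correct for
a large class of noises, including normal and Weibull--like ones. Among the noises that have
type I extremes themselves, with a scale decreasing to zero, we determine this class exactly.
We also identify the scale of the maxima. A second theorem gives converses to the passage
from the tail of $R$ to the maxima that is made in \cite{dhrrdv} and \cite{h}. No result of
\cite{h} is used in the proofs.

\section{Extremal behavior}
Write
\[G(x)=\P(R>x),\qquad \F(x)=\P(Q>x),\qquad H(x)=-\ln\F(x).\]
In the first theorem $M$ and $Q$ are independent. On $M$ we impose only the conditions of
\cite{h}:
\begin{equation}\label{Mass}
0<M\le1,\qquad \P(M=1)<1,\qquad \P(M>1-\delta)>0\ \mbox{ for all }\delta>0.
\end{equation}
We assume that $\F>0$ and that, for some positive non--decreasing function $h$ tending to
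infinity,
\begin{equation}\label{Qass}
\lim_{x\to\infty}\frac{\F(x+y/h(x))}{\F(x)}=e^{-y},\qquad y\in\mathbb R.
\end{equation}
No density is required. The deciding condition is
\begin{equation}\label{dbl}
\limsup_{x\to\infty}\frac{H(2x)}{H(x)}<\infty.
\end{equation}
Both \eqref{Qass} and \eqref{dbl} hold for normal $Q$, and whenever
$\F(x)\sim Kx^{\alpha}e^{-x^r}$ with $r>1$. The tail $\exp(-e^x)$ satisfies \eqref{Qass} but
not \eqref{dbl}.

By \eqref{Qass}, $\E e^{\sigma Q}<\infty$ for all $\sigma>0$. By convexity, for large $x$ the
equation
\begin{equation}\label{sdef}
\E\exp\{s(Q-(1-M)x)\}=1
\end{equation}
has a unique positive root $s=s(x)$. This is Cram\'er's equation for the increment of
\eqref{rde} at level $x$. As $x\to\infty$ its left--hand side decreases to
$\P(M=1)\E e^{sQ}$. Hence $s(x)$ increases to infinity if $\P(M=1)=0$, and otherwise to the
positive root $\gamma$ of $\P(M=1)\E e^{\gamma Q}=1$.

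\begin{thm}\label{mt}
Let $Q$ satisfy \eqref{Qass} and $\E\ln^+|Q|<\infty$, and let $M$ be independent of $Q$.
\begin{itemize}
\item[(i)] If \eqref{dbl} holds, then for every $M$ satisfying \eqref{Mass} and every real $y$
\begin{equation}\label{tail}
\lim_{x\to\infty}\frac{G(x+y/s(x))}{G(x)}=e^{-y}.
\end{equation}
Moreover, if $G(b_n)=1/n$ and $a_n=s(b_n)$, then
\[\P(a_n(R_n^*-b_n)\le y)\to\exp(-\theta e^{-y}).\]
Here $\theta=1-\P(M=1)$ if $Q\ge0$ or $\P(M=1)=0$. In the remaining case $\theta>0$ is given
by \eqref{thetaatom}.
\item[(ii)] If \eqref{dbl} fails, then there is $M$ satisfying \eqref{Mass} and $\P(M=1)=0$
for which the maxima have no limit law. The laws of such $M$ form a residual set among the
probability measures on $[0,1]$ with the weak topology.
\end{itemize}
\end{thm}

In the second theorem $M$ may exceed 1 and may depend on $Q$. We suppose that $G(x)>0$ for
all $x$. Since $M>0$, the function $G$ is then continuous \cite[Theorem~1.3]{air}. We say
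that $G$ \emph{has index} $\alpha\in[0,\infty]$ if $G(\rho x)/G(x)\to\rho^{-\alpha}$ for all
$\rho>1$. This is regular variation when $\alpha<\infty$ and rapid variation when
$\alpha=\infty$. As in \cite[Section~3.7]{llr}, the stationary version of $(R_n)$ has
\emph{extremal index} $\theta$ if for each $t>0$ there are $u_n$ with $nG(u_n)\to t$ and
$\P(R_n^*\le u_n)\to e^{-\theta t}$. Set
\[W=\max_{k\ge1}M_1\cdots M_k,\qquad
\theta_\alpha=\E(1-W^\alpha)^+\ \ (\alpha<\infty),\qquad\theta_\infty=\P(W<1).\]
Since $w_k\to0$, there is a last time at which $(w_k)$ attains its maximum. This forces
$\P(W<1)>0$, so $\theta_\alpha>0$ for $\alpha>0$.

\begin{thm}\label{gt}
Assume \eqref{conv} and $G>0$, and suppose that $Q\ge0$ or $\P(W=1)=0$.
\begin{itemize}
\item[(i)] If $G$ has index $\alpha\in[0,\infty]$, then $(R_n)$ has extremal index
$\theta_\alpha$.
\item[(ii)] Conversely, if $(R_n)$ has an extremal index and
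\begin{equation}\label{supp}
\P(1-\delta<W<1)>0\quad\mbox{for all }\delta>0,
\end{equation}
then $G$ has an index $\alpha\in[0,\infty]$.
\item[(iii)] The maxima of $(R_n)$ have a limit law if and only if the maxima of iid copies
of $R$ have one. In that case $G$ has an index $\alpha\in(0,\infty]$, the same constants serve
for both sequences, and the first limiting distribution function is the $\theta_\alpha$-th
power of the second.
\end{itemize}
\end{thm}

For finite $\alpha$ the value $\theta_\alpha$ is the one found in \cite{dhrrdv}. The main
points of Theorem~\ref{gt} are (ii) and the ``only if'' part of (iii). If $M\le1$, then
$W=M_1$, so \eqref{supp} holds under \eqref{Mass} unless 1 is an isolated point of the support
of $M$. It also holds if $\P(M>1)>0$ and $\ln M$ is non--arithmetic. Indeed, finite products
of points of the support of $M$ are then dense in $(0,\infty)$. Take one in $(1-\delta,1)$,
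arrange its factors in increasing order, and use $\P(W<1)>0$ for the rest of the sequence.

\section{Proofs of Theorems~\ref{mt} and \ref{gt}}
There are four tasks, and each has its own subsection:
\begin{itemize}
\item[(i)] to prove \eqref{tail}, which settles the associated independent sequence;
\item[(ii)] to show that without \eqref{dbl} the law of $R$ is generically in no domain of
attraction;
\item[(iii)] to approximate $\P(R_n^*\le u)$ by $e^{-n\lambda(u)}$ for a suitable function
$\lambda$;
\item[(iv)] to compare $\lambda$ with $G$.
\end{itemize}
The first task is the main one, and we carry it out without finding the asymptotics of $G$.
Given $R>x$, the leading terms of \eqref{series} have nearly equal marginal costs
$h(Q_k)/w_k$. For fixed weights this principle is classical \cite{r86,bkr}. With random
weights the common cost could be random, which would destroy the type I limit. We show that it
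is close to $s(x)$. If it were smaller, it would pay to delete one step of the recursion, and
if it were larger, it would pay to insert one. Condition \eqref{dbl} lets the other terms
absorb a whole step at almost unchanged marginal cost.

We write $D=1-M$ and
\[R=\sum_{j\le k}w_jQ_j+w_{k+1}R^{(k)},\]
where $R^{(k)}$ is a copy of $R$ independent of $(Q_j,M_j)_{j\le k}$.

\subsection{Associated independent sequence}
In this subsection and the next, $Q$ is as in Theorem~\ref{mt} and is independent of $M$,
where $0<M\le1$ and $\P(M=1)<1$. In particular $G>0$.

We use the following classical facts (see \cite[Chapter~1]{resnick} and \cite{bdh}). A
positive tail function $\F$ is in the type I domain of attraction if and only if the limit in
\eqref{Qass} holds for all $y\ge0$ with some positive function $h$. It then holds locally
uniformly for real $y$. Moreover, $\F$ is rapidly varying, $h(x+y/h(x))\sim h(x)$ locally
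uniformly in $y$, and $1/h(x)\sim\int_x^\infty\F(t)\,dt/\F(x)$.

Interpolating our $h$ linearly between the points $x_{j+1}=x_j+1/h(x_j)$ and multiplying it by
$x/(1+x)$ gives an asymptotically equivalent function. So we may assume that $h$ is an
increasing bijection of $[0,\infty)$. Let $g$ be its inverse. Since $h(x+y/h(x))\sim h(x)$,
\begin{equation}\label{room}
\sigma\big(g(c\sigma)-g(\sigma)\big)\to\infty\quad\mbox{as }\sigma\to\infty,\qquad c>1.
\end{equation}
Summing the increments of $H$ along $(x_j)$ gives $H(x)\sim\int_0^xh$. Under \eqref{dbl} we
therefore have $2xh(2x)\le\int_0^{4x}h=O(\int_0^xh)=O(xh(x))$. That is, for some $K>1$,
\begin{equation}\label{gdbl}
g(K\sigma)\ge2g(\sigma)\quad\mbox{for all large }\sigma.
\end{equation}
The next four lemmas do not use \eqref{dbl}.

\begin{lem}\label{shift}
For each $c>1$ there are $C\ge1$ and $\sigma_0$ such that, for $\sigma\ge\sigma_0$, $y\ge0$
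and all real $t$,
\begin{align}
\P(Q>t,\ Q>g(\sigma)+y)&\le Ce^{-\sigma y/c}\,\P(Q>t-y),\label{D}\\
\P(Q>t,\ Q\le g(\sigma)-y)&\le Ce^{c\sigma y}\,\P(Q>t+y).\label{U}
\end{align}
\end{lem}
\begin{proof}
Choose $t_0>0$ such that $e^{-c}\le\F(v+1/h(v))/\F(v)\le e^{-1/c}$ for $v\ge t_0$, and let
$\sigma_0=h(t_0)$. By monotonicity of $h$,
\[\F(v+1/\sigma)\le e^{-1/c}\F(v)\ \mbox{ if }v\ge g(\sigma),\qquad
\F(v+1/\sigma)\ge e^{-c}\F(v)\ \mbox{ if }t_0\le v\le g(\sigma).\]
Iterating the first bound from $v=\max(t-y,g(\sigma))$ gives \eqref{D}. The left side of
\eqref{U} vanishes unless $t+y<g(\sigma)$. In that case we iterate the second bound over the
part of $[t,t+y]$ above $t_0$. The constant $C=e^c/\F(t_0)$ serves in both inequalities.
\end{proof}

\begin{lem}\label{steep}
There is a constant $C_Q$, depending only on the law of $Q$, such that
\begin{equation}\label{rapid}
G((1+\eta)x)\le\frac{C_Q}{x\,\E\min(\eta,D)}\,G(x),\qquad x,\eta>0.
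\end{equation}
In particular $G$ is rapidly varying. If $\P(M=1)=0$, then also $G(x+1)=o(G(x))$.
\end{lem}
\begin{proof}
Since $h\to\infty$, we have $\F(t+1)=o(\F(t))$. Thus $\E(Q-t)^+\le C_Q\F(t)$ for $t\ge0$. For
$t<0$ we have $\E(Q-t)^+-(-t)^+\le\E Q^+\le C_Q\F(t)$. Take $t=x-MR$, with $M$, $Q$, $R$
independent. As $MR+Q$ is distributed as $R$ and $\E R^+<\infty$, we get
\[\E\big[(R-x)^+-(MR-x)^+\big]\le C_QG(x).\]
The integrand is non--negative. On $\{R>(1+\eta)x\}$ it equals $\min(R-x,DR)\ge x\min(\eta,D)$.
This proves \eqref{rapid}.

Let $\P(M=1)=0$. By rapid variation and bounded convergence, $\P(MR>x)=o(G(x))$. Fix
$A,\eps>0$. There is $C'$ such that for all real $t$
\[\F(t-2A)\le\eps\F(t-2A-1)+C'\F(t).\]
Since $G(t)=\E\F(t-MR)$, the same inequality holds for $G$. We use it with $t=x/M$ on the event
$\{M\ge1/2\}$. For $x>A$ this yields
\[\P(MR>x-A)\le G(2x-2A)+\eps\,\P(MR>x-2A-1)+C'\,\P(MR>x).\]
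The middle term is at most $\eps G(x)/\F(2A+1)$ and the other two are $o(G(x))$. As $\eps$ is
arbitrary, $\P(MR>x-A)=o(G(x))$. Finally,
\[G(x+1)\le\P(MR>x-A)+G(x)\sup_{t\ge A}\frac{\F(t+1)}{\F(t)},\]
and the supremum tends to 0 as $A\to\infty$.
\end{proof}

Call an event, which may depend on $x$, \emph{negligible} if its intersection with $\{R>x\}$
has probability $o(G(x))$. The next lemma says that when $R$ is large the weights leave no gaps.

\begin{lem}\label{gap}
Assume \eqref{Mass} and $\P(M=1)=0$, and let $0<b'<b\le1$. The event that no $w_k$ lies in
$(b',b)$ is negligible. In particular $\{M_1\le b'\}$ is negligible.
\end{lem}
\begin{proof}
Put $\tau=\min\{k:w_k<b\}$, $A_k=\sum_{j\le k}w_jQ_j$ and $\chi(a)=\P(a+b'R^+>x)$. If no weight
lies in $(b',b)$ and $\tau=k+1$, then $R\le A_k+b'(R^{(k)})^+$. So the probability to be
estimated is at most
\[\Sigma=\sum_{k\ge1}\E[\chi(A_k);\,w_k\ge b].\]
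Choose $I=[m_1,m_2]$ with $m_1^2>b'/b$, $m_2<1$ and $\P(M\in I)>0$, and an integer $L$ with
$m_2^L<b$. Let $E_k$ be the event on which
\begin{gather*}
w_k\ge b,\qquad M_j\in I\ \ (k\le j\le\tau),\qquad Q_j>1/b'\ \ (k<j\le\tau),\\
R^{(\tau)}>0,\qquad A_k+b'R^{(\tau)}>x.
\end{gather*}
On $E_k$ we have $k<\tau\le k+L$ and $w_{\tau+1}\ge bm_1^2>b'$, and therefore $R>x+1$. Each
outcome lies in at most $L$ of these events, so $\sum_k\P(E_k)\le LG(x+1)$.

On the other hand, $\tau$ is a stopping time, so $R^{(\tau)}$ is a copy of $R$ independent of
$(Q_j,M_j)_{j\le\tau}$. Also $\P(R>0,\ a+b'R>x)\ge G(0)\chi(a)$ for every $a$. Hence
\[\P(E_k)\ge\big(\P(M\in I)\F(1/b')\big)^{L+1}G(0)\,\E[\chi(A_k);\,w_k\ge b].\]
Thus $\Sigma=O(G(x+1))$, which is $o(G(x))$ by Lemma~\ref{steep}. For the last assertion take
$b=1$.
\end{proof}

\begin{lem}\label{cramer}
Let $\P(M=1)=0$ and $c>1$, and put $s=s(x)$, $Z=Q-Dx$. Then, as $x\to\infty$,
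\[\E e^{sZ/c}\to0,\qquad \E\big[e^{csZ};\,0<Z\le2g(c^2s)\big]\to\infty.\]
\end{lem}
\begin{proof}
For fixed $a$ and $\sigma\to\infty$, H\"older's inequality gives
\[(\E e^{\sigma Q})^c\sim(\E[e^{\sigma Q};Q>a])^c\le\F(a)^{c-1}\E e^{c\sigma Q}.\]
So $\Gamma(\sigma)=\E e^{c\sigma Q}/(\E e^{\sigma Q})^c\to\infty$. By independence and Jensen's
inequality for $D$,
\[\E e^{c\sigma Z}\ge\Gamma(\sigma)(\E e^{\sigma Z})^c.\]
Recall that $s\to\infty$ and $\E e^{sZ}=1$. Taking $\sigma=s/c$ gives the first claim, and
taking $\sigma=s$ gives $\E e^{csZ}\to\infty$.

Now let $a=g(c^2s)$. By \eqref{D} with $\sqrt c$ in place of $c$, and by Markov's inequality,
\[\F(a+y)\le Ce^{-c^{3/2}sy}\F(a)\le Ce^{-c^{3/2}sy-csa}\,\E e^{csQ},\qquad y\ge0.\]
Integration by parts gives $\E[e^{csQ};Q>2a]=o(\E e^{csQ})$. Since $Z\le Q$,
\[\E[e^{csZ};\,0<Z\le2a]\ge\E[e^{csZ};\,Q\le2a]-1=(1-o(1))\,\E e^{csZ}-1\to\infty.\qedhere\]
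\end{proof}

\begin{pr}\label{main}
Under \eqref{Mass}, \eqref{Qass} and \eqref{dbl}, relation \eqref{tail} holds.
\end{pr}
\begin{proof}
Suppose first that $\P(M=1)=0$. Fix $c>1$ and put $s_i=c^is(x)$ for integers $i$. Call an index
$k$ \emph{$\sigma$--high} if $Q_k>g(w_k\sigma)$, and \emph{$\sigma$--low} otherwise. Let
\[\Delta_k(\sigma)=w_k\big(g(cw_k\sigma)-g(w_k\sigma)\big).\]
Write $\P_k$ for probability conditional on all the $M_j$ and on all $Q_j$ with $j\ne k$. If
$w_k\sigma\ge\sigma_0$ and $0\le z\le\Delta_k(\sigma)$, then Lemma~\ref{shift} with $y=z/w_k$
gives, for every real $t$,
\begin{align}
\P_k(R>t,\ k\mbox{ is $c\sigma$--high})&\le Ce^{-\sigma z/c}\,\P_k(R>t-z),\label{down}\\
\P_k(R>t,\ k\mbox{ is $\sigma$--low})&\le Ce^{c^2\sigma z}\,\P_k(R>t+z).\label{up}
\end{align}
Given the $M_j$, these inequalities can be applied to several distinct indices in turn.

\smallskip
\emph{Step 1: a bounded set of terms that can absorb one step.} Choose integers $\ell$ and $r$
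with $c^\ell\ge K$ and $r\ge1+4c^{\ell+2}$. Put $\rho=c^{-1/r}$ and $N=(\ell+1)r$. Let
$\mathcal G$ be the event that each interval $(\rho^{i+1},\rho^i)$, $1\le i\le N$, contains a
weight. By Lemma~\ref{gap} its complement is negligible. On $\mathcal G$ take the index of the
first weight in each interval, and call the resulting set $J$. It depends only on the $M_j$,
it has $N$ elements, $1\notin J$, and $w_k\ge c^{-\ell-2}$ for $k\in J$. Telescoping and
\eqref{gdbl} give, for large $\sigma$,
\begin{equation}\label{absorb}
\begin{split}
\sum_{k\in J}\Delta_k(\sigma)
&\ge c^{-\ell-2}\sum_{i=1}^N\big(g(\rho^{i+1-r}\sigma)-g(\rho^i\sigma)\big)\\
&\ge c^{-\ell-2}(r-1)\big(g(\sigma)-g(c^{-\ell}\sigma)\big)\ge2g(\sigma).
\end{split}
\end{equation}
So any $z\in[0,2g(\sigma)]$ can be written as $\sum_{k\in J}z_k$ with
$0\le z_k\le\Delta_k(\sigma)$.

\smallskip
\emph{Step 2: the marginal costs agree.} Let $\sigma=s_i$ for a fixed $i$, and fix $B>0$.
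Condition on the $M_j$, work on $\mathcal G$, and let $j\ne k$ belong to $J\cup\{1\}$. By
\eqref{room}, for large $x$ the number $z=B/\sigma$ is at most $\Delta_j(c^4\sigma)$ and at most
$\Delta_k(\sigma)$. Apply \eqref{down} to $j$, with $c^4\sigma$ in place of $\sigma$, and then
\eqref{up} to $k$. The two shifts cancel and leave the factor $C^2e^{-(c^3-c^2)B}$. There are at
most $(N+1)^2$ pairs and $B$ is arbitrary. Hence the event that $\mathcal G$ holds and
$J\cup\{1\}$ contains both an $s_{i+5}$--high index and an $s_i$--low index is negligible.

\smallskip
\emph{Step 3: deleting a step.} We show that $\{Q_1\le g(s_{-8})\}$ is negligible. For
$0<\delta<1$ let $\mathcal L$ be the event that $\mathcal G$ holds, $M_1>1-\delta$,
$Q_1\le g(s_{-8})$, and all indices in $J$ are $s_{-3}$--low. By Step~2 and Lemma~\ref{gap},
$\{Q_1\le g(s_{-8})\}\setminus\mathcal L$ is negligible.

Put $Z=Q_1-(1-M_1)x$. On $\mathcal L$ we have $Z^+\le g(s_{-3})$. Condition on $Q_1$ and the
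$M_j$, split $Z^+$ over $J$ by \eqref{absorb}, and apply \eqref{up} with $\sigma=s_{-3}$ to each
index of $J$. Since
\[\{R>x+Z^+\}\subset\{R>x+Z\}=\{R^{(1)}>x\}\]
and $R^{(1)}$ is independent of $(Q_1,M_1)$, we obtain
\[\P(R>x,\ \mathcal L)\le C^NG(x)\,\E\big[e^{s_{-1}Z^+};\,M_1>1-\delta\big]
\le C^NG(x)\big(\E e^{s_{-1}Z}+\P(M>1-\delta)\big).\]
Here $\E e^{s_{-1}Z}\to0$ by Lemma~\ref{cramer}. Neither $C$ nor $N$ depends on $\delta$, so the
claim follows on letting $\delta\to0$.

\smallskip
\emph{Step 4: inserting a step.} We show that $\{Q_1>g(s_8)\}$ is negligible. By Step~2 it is
enough to consider the event $\mathcal H$ that $\mathcal G$ holds and all indices in $J$ are
$s_3$--high. By \eqref{absorb} and \eqref{down} with $\sigma=s_2$,
\[\P(R>x,\ \mathcal H)\le C^Ne^{-s_1z}G(x-z),\qquad0\le z\le2g(s_2).\]
If $Z>0$ and $R^{(1)}>x-Z$, then $R>Q_1+M_1(x-Z)=x+(1-M_1)Z\ge x$. Consequently
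\[G(x)\ge\E[G(x-Z);\,Z>0]\ge
C^{-N}\,\P(R>x,\ \mathcal H)\,\E\big[e^{s_1Z};\,0<Z\le2g(s_2)\big].\]
The last expectation tends to infinity by Lemma~\ref{cramer}, so $\mathcal H$ is negligible.

\smallskip
\emph{Step 5: conclusion.} As $c>1$ was arbitrary, Steps 3 and 4 show that $h(Q_1^+)/s\to1$ in
probability given $R>x$, where $s=s(x)$. Let $T=x-M_1R^{(1)}$, so that $\{R>x\}=\{Q_1>T\}$. On
$\{T\le g(s/c^2)\}$ we have, by \eqref{room} and \eqref{Qass},
\[\P(Q_1>g(s/c)\mid T,\ R>x)\le\frac{\F(g(s/c))}{\F(g(s/c^2))}\to0.\]
Since $\{Q_1\le g(s/c)\}$ is negligible, so is $\{T\le g(s/c^2)\}$. Together with $T<Q_1$, this
shows that $h(T^+)/s\to1$ in probability given $R>x$. For $y\ge0$, bounded convergence and
\eqref{Qass} now give
\[\frac{G(x+y/s)}{G(x)}=\E\Big[\frac{\F(T+y/s)}{\F(T)}\,\Big|\,R>x\Big]\to e^{-y}.\]

\smallskip
It remains to treat the case $p=\P(M=1)>0$. Let $\nu=\min\{k:M_k<1\}$ and
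$S_k=Q_1+\dots+Q_k$. Then $R=S_\nu+Y$, where $Y=M_\nu R^{(\nu)}$ is independent of $S_\nu$. The
probability law $pe^{\gamma t}\P(Q\in dt)$ has a finite positive mean, and it is
non--arithmetic by \eqref{Qass}. Writing $\widetilde\E$ for expectation when the steps have
this law, we get from the key renewal theorem on the line \cite[Chapter~XI]{feller}
\[e^{\gamma x}\P(S_\nu>x)=\frac{1-p}p\sum_{k\ge1}
\widetilde\E\big[e^{-\gamma(S_k-x)};\,S_k>x\big]\to\mbox{const}\in(0,\infty).\]
For fixed $A>0$, rapid variation gives $\P(Y>x-A)=o(G(x-A))$. This is $o(G(x))$ because
$G(x)\ge p\F(A)G(x-A)$. Conditioning on $Y$ and letting $A\to\infty$, we conclude that
$G(x+y)/G(x)\to e^{-\gamma y}$ for $y\ge0$. Since $s(x)\to\gamma$, this is \eqref{tail}.
\end{proof}

\subsection{Necessity of the doubling condition}

\begin{pr}\label{nec}
Suppose that \eqref{dbl} fails. For a residual set of laws of $M$ on $[0,1]$, conditions
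\eqref{Mass} and $\P(M=1)=0$ hold and the law of $R$ is in no maximum domain of attraction.
\end{pr}
\begin{proof}
Say that $G$ has a \emph{kink} at $x$ if for some $y,\kappa>0$
\begin{equation}\label{kink}
G(x+y)<\tfrac34G(x)\qquad\mbox{and}\qquad\kappa\,G(x+\kappa y)>5G(x).
\end{equation}
At a kink the mean excess $e(x)=\int_x^\infty G(t)\,dt/G(x)$ exceeds $5y$, so
$G(x+e(x)/5)<\frac34G(x)$. Since $e^{-1/5}>3/4$, a tail with arbitrarily large kinks is not in
the type I domain. The other two domains are excluded because $G$ is positive and rapidly
varying.

The law of $R$ is a weakly continuous function of the law of $M$, away from the point mass
$\delta_1$. To see this, couple a convergent sequence of multipliers so that they converge
almost surely. From some index on, their supremum is not a.s.\ equal to 1, and dominated
convergence applies to \eqref{series}. Since $G$ is continuous when $M>0$, a kink persists under
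small changes of such a law. The laws satisfying \eqref{Mass} and $\P(M=1)=0$ form a dense
$G_\delta$. By Baire's theorem it is therefore enough to prove the following claim.

\emph{Let $\mu$ be a law with finite support in $(0,1)$. There are arbitrarily small $p>0$ and,
at the same time, arbitrarily large $x$ such that $G$ has a kink at $x$ when $M$ has the law
$(1-p)\mu+p\delta_1$.}

Let $m_0$ and $m$ be the smallest and largest atoms of $\mu$. Choose $0<\eta<1/4$ and $L\ge3$
such that
\begin{equation}\label{etaL}
(1-3\eta)(2+m+\dots+m^{L-2})>\frac{1+\eta}{1-m}.
\end{equation}
Let $C$ be the constant of Lemma~\ref{shift} for $c=2$, and choose $B$ with $Ce^{-B/2}\le1/8$.
Fix a large $n$, so that in particular $3m^n<\eta(1-m)$. Since \eqref{dbl} fails, we can let
$a\to\infty$ along a sequence on which
\begin{equation}\label{jump}
H((1+m^{2n})a)/H(a)\to\infty.
\end{equation}
Put
\[x=a(1+m+\dots+m^{2n-1}),\quad\sigma=h((1-2\eta)a),\quad
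y=\frac{Bm^n}\sigma,\quad\kappa=\frac{m_0^L}{Bm^n}.\]
The probability $\P(M_1=1\mid R>x)=p\,\E G(x-Q)/G(x)$ is continuous in $p$, vanishes at $p=0$,
and is at least $p\F(0)$. So we can choose $p=p(a)\in(0,1/(4n)]$ with
\begin{equation}\label{tune}
\P(M_1=1\mid R>x)=\frac{\F(0)}{4n}.
\end{equation}
Note that $G(0)$ is bounded away from zero for $0\le p\le1/2$, by continuity. The bound
\eqref{rapid} is also uniform in such $p$.

We check the first inequality in \eqref{kink}. If $M_k=1$, removing the pair $(Q_k,M_k)$ from
the driving sequence lowers $R$ by at most $Q_k^+$. What remains is a copy of $R$ independent of
that pair. Hence
\[\P(R>x,\ M_k=1)\le p\,\E G(x-Q^+)\le\frac{p\,\E G(x-Q)}{\F(0)}=\frac{G(x)}{4n}.\]
Next, by requiring $M_k=m$ and $Q_k>a$ for $k\le2n$, and $R^{(2n)}>0$, we see that
$G(x)\ge c'\F(a)^{2n}$ with $c'>0$ independent of $a$. By \eqref{jump},
$\F((1+m^{2n})a)=o(G(x))$. Also $G(2x)=o(G(x))$. Thus, outside a part of $\{R>x\}$ of
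probability at most $(\frac12+o(1))G(x)$,
\[M_k\le m\ \mbox{ and }\ Q_k\le(1+m^{2n})a\ \mbox{ for all }k\le2n,\qquad R^{(2n)}\le2x.\]
These conditions and $R>x$ imply the event
\[\mathcal A=\{w_{n+1}\le m^n,\ Q_{n+1}>(1-\eta)a\},\]
since otherwise $R\le(1+3m^{2n})x-\eta m^na<x$. For large $a$ we have $B/\sigma\le\eta a$, and
\eqref{D} applied to $Q_{n+1}$ gives $\P(R>x+y,\ \mathcal A)\le Ce^{-B/2}G(x)$. Therefore
$G(x+y)\le(\frac12+\frac18+o(1))G(x)$, as required.

For the second inequality let
$\mathcal B=\{M_1=1,\ Q_k>(1-3\eta)a\mbox{ for all }k\le L\}$. The event
$\{M_2=\dots=M_{L-1}=m,\ R^{(L)}>0\}$ is independent of $\mathcal B$ and its probability is
bounded away from zero. By \eqref{etaL}, the two events together imply $R>(1+\eta)x$. So
$\P(\mathcal B)=o(G(x))$ by \eqref{rapid}. In view of \eqref{tune}, for large $a$ there is
$k\le L$ with
\[\P(R>x,\ Q_k\le(1-3\eta)a)\ge\frac{\F(0)}{5nL}\,G(x).\]
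Apply \eqref{U} to $Q_k$ with the shift $1/\sigma\le\eta a$. As $w_k\ge m_0^L$, the left side is
at most $Ce^2G(x+m_0^L/\sigma)=Ce^2G(x+\kappa y)$. Hence
\[\kappa\,G(x+\kappa y)\ge\frac{m_0^L\F(0)}{5e^2BCL}\cdot\frac{G(x)}{nm^n}.\]
The first fraction does not depend on $n$. So the right side exceeds $5G(x)$ if $n$ was chosen
large enough, and the claim is proved.
\end{proof}

\subsection{Asymptotic independence}
From now on we assume only \eqref{conv} and $G>0$. We count high excursions, in the spirit of
Rootz\'en's treatment of regenerative chains \cite{r88}. Our chain need not regenerate.
Monotonicity in the starting point takes the place of regeneration and of the condition
$D(u_n)$.

Let $(R_k^x)$ be the solution of \eqref{rde} started at $x$, and let $(R_k)$ be the stationary
solution, which is ergodic. Fix $v>0$ with $\P(R\le v-1)>0$ and put
\[\zeta(x)=\min\{k\ge1:R_k^x\le v\},\qquad Y_x=\max_{1\le k\le\zeta(x)}R_k^x.\]
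Both are finite, since $R_k^x-R_k\to0$ a.s. For $u\ge v$ define
\begin{equation}\label{lam}
\lambda(u)=\P(R_0>u,\ Y_{R_0}\le u)=\P(R_0\le v,\ Y_{R_0}>u).
\end{equation}
The two probabilities agree by the ergodic theorem. Each is the long--run frequency of the
excursions above $v$ that exceed $u$: the first marks them at their last exceedance of $u$, and
the second just before they start. Thus $0<\lambda\le G$, and $\lambda$ is non--increasing and
right continuous. Setting $\lambda=\infty$ below $v$ makes $e^{-\lambda}$ a distribution
function.

\begin{pr}\label{phantom}
For every initial variable $R_0$, \ $\sup_u|\P(R_n^*\le u)-e^{-n\lambda(u)}|\to0$ as
$n\to\infty$.
\end{pr}
\begin{proof}
Let $f_n(x)=\P(\max_{1\le k\le n}R_k^x>u)$ and $\pi_n=\E f_n(R)$. The function $f_n$ is
non--decreasing with values in $[0,1]$. By the Markov property at time $k$,
\[|f_n(x)-\pi_n|\le f_k(x)+kG(u)+\sup_t|\P(R_k^x>t)-G(t)|\qquad\mbox{for all }n.\]
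The last term tends to 0 as $k\to\infty$, because $G$ is continuous. Hence, for every $x$,
\begin{equation}\label{forget}
\sup_n|f_n(x)-\pi_n|\to0\quad\mbox{as }u\to\infty.
\end{equation}
In the next two paragraphs the chain is stationary, and $o(1)$ refers to $u\to\infty$ and is
uniform in the time indices.

We have $1-\pi_{n+j}=\E[1-f_j(R_n);\,R_n^*\le u]$. By \eqref{forget} and bounded convergence this
is $(1-\pi_n)(1-\pi_j)+o(1)$. So for each fixed $r$
\begin{equation}\label{blocks}
1-\pi_n=(1-\pi_{\lfloor n/r\rfloor})^r+o(1).
\end{equation}

Let $N_n$ count the times in $[1,n]$ that are the last exceedance of $u$ in their excursion.
Then $\E N_n=n\lambda(u)$. If $R_n^*>u$ and $N_n=0$, the chain exceeds $u$ after time $n$ and
before its next visit to $(-\infty,v]$. This has probability at most $\P(Y_{R_0}>u)=o(1)$, so
$\pi_n\le n\lambda(u)+o(1)$. Between two counted times the chain visits $(-\infty,v]$. The strong
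Markov property and monotonicity give $\P(N_n>i)\le\pi_nf_n(v)^i$, and so
$n\lambda(u)(1-f_n(v))\le\pi_n$. Using \eqref{forget} again, we arrive at
\[1-n\lambda(u)-o(1)\le1-\pi_n\le\frac1{1+n\lambda(u)}+o(1).\]

Now let $u=u_n\to\infty$ and $n\lambda(u_n)\to t\in[0,\infty]$ along some subsequence. By
\eqref{blocks}, all limit points of $1-\pi_n$ lie between $((1-t/r)^+)^r$ and $(1+t/r)^{-r}$.
Letting $r\to\infty$ shows that $1-\pi_n\to e^{-t}$. By \eqref{forget} the limit is the same for
any $R_0$. If $u_n$ is bounded above, both $\P(R_n^*\le u_n)$ and $e^{-n\lambda(u_n)}$ tend to 0,
by comparison with levels that tend to infinity slowly. This proves the uniform convergence.
\end{proof}

\subsection{Extremal index}
By Proposition~\ref{phantom} and the continuity of $G$,
\begin{equation}\label{crit}
(R_n)\mbox{ has extremal index }\theta\quad\Longleftrightarrow\quad\lambda(u)/G(u)\to\theta.
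\end{equation}
For the forward implication, take $u_n$ with $nG(u_n)\to1$ and $n\lambda(u_n)\to\theta$, and use
the monotonicity of $G$ and $\lambda$ between $u_n$ and $u_{n+1}$.

We next describe an excursion from a high level. Almost surely, as $x\to\infty$,
\begin{equation}\label{path}
\zeta(x)\to\infty,\qquad\max_{1\le k\le\zeta(x)}\Big|\frac{R_k^x}x-w_{k+1}\Big|\to0,
\qquad\mbox{and hence}\qquad\frac{Y_x}x\to W.
\end{equation}
Indeed, $R_k^x=w_{k+1}x+R_k^0$, which gives the first assertion. Since $w_k$ decays
exponentially, there is a constant $A$ such that, for large $x$, $|R_k^x-R_k|\le1$ for all
$k\ge A\ln x$. By the ergodic theorem $R_k\le v-1$ for some $k\in[A\ln x,2A\ln x]$ when $x$ is
large. So $\zeta(x)\le2A\ln x$. Finally,
\[|R_k^0|\le\sum_{j\le k}|Q_j|M_{j+1}\cdots M_k\le e^{o(k)}\]
by \eqref{conv} and the strong law of large numbers (truncate $M$ from below if
$\E\ln M=-\infty$). This proves \eqref{path}.

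Take $W$ independent of $R$. The first formula in \eqref{lam} and \eqref{path} give, for
$\eps>0$ and $u\to\infty$,
\begin{equation}\label{sand}
\Phi_{-\eps}(u)-o(G(u))\le\lambda(u)\le\Phi_\eps(u)+o(G(u)),
\end{equation}
where
\[\Phi_\eps(u)=\P(R>u,\ WR\le e^\eps u)=G(u)-\E\,G\big(u\max(1,e^\eps/W)\big).\]
If $Q\ge0$, the upper bound also holds with $\eps=0$, because then $Y_x\ge Wx$ for large $x$.
Restricting $R_0$ to $(u,\rho u]$ in \eqref{lam} gives, for $\rho>1$,
\begin{equation}\label{low}
\lambda(u)\ge\big(\P(W<1/\rho)-o(1)\big)\big(G(u)-G(\rho u)\big).
\end{equation}

We need one consequence of \eqref{sand}. Let $V=(-\ln W)^+$. Suppose that $u_n\to\infty$ and
that, for some $d_n>0$, the finite limits $f(t)=\lim G(u_ne^t)/d_n$ and
$l(t)=\lim\lambda(u_ne^t)/d_n$ exist for all $t\ge0$. Then
\begin{equation}\label{limeq}
l(t)=f(t)-\E f(t+V)\qquad\mbox{for almost every }t\ge0.
\end{equation}
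To see this, let $n\to\infty$ and then $\eps\to0$ in \eqref{sand}, using bounded convergence. The
second passage is justified because $f$ is monotone, so for almost every $t$ it is a.s.\
continuous at $t+V$.

\begin{proof}[Proof of Theorem~\ref{gt}]
(i) If $\alpha<\infty$, then $\Phi_{\pm\eps}(u)/G(u)\to\E(1-(e^{\mp\eps}W)^\alpha)^+$. If
$\alpha=\infty$, the limit is $\P(W<e^{\pm\eps})$. Let $\eps\to0$ in \eqref{sand}, taking
$\eps=0$ in the upper bound when $Q\ge0$. We get $\lambda/G\to\theta_\alpha$, and \eqref{crit}
applies.

(ii) This part is of Mercerian type (compare the Drasin--Shea theorem
\cite[Chapter~5]{bgt}). We use the theorem of Lau and Rao \cite{lr}. It states that if $\xi$ is a
non--arithmetic finite measure on $[0,\infty)$ with $\xi\{0\}<1$, and if $f\ge0$ is locally
integrable, not a.e.\ zero, and satisfies $f(t)=\int f(t+z)\,\xi(dz)$ for a.e.\ $t\ge0$, then $f$
is a.e.\ a constant multiple of $e^{-\alpha t}$, where $\int e^{-\alpha z}\xi(dz)=1$.

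Let $\lambda/G\to\theta$, and suppose first that $\theta<\P(W<1)$. Choose $\rho>1$ with
$\P(W<1/\rho)>\theta$. By \eqref{low}, $\liminf G(\rho u)/G(u)>0$. By Helly's theorem, any
sequence $u_n\to\infty$ has a subsequence along which $G(u_ne^t)/G(u_n)$ converges for all
$t\ge0$. The limit $f$ is positive and non--increasing. By \eqref{limeq},
\[(1-\theta)f(t)=\E f(t+V)\qquad\mbox{a.e.}\]
The measure $\xi=\P(V\in\cdot)/(1-\theta)$ has $\xi\{0\}<1$, and it is non--arithmetic by
\eqref{supp}. So $f(t)$ is a multiple of $e^{-\alpha t}$, for all $t>0$ by monotonicity. Here
$\alpha\ge0$ is the unique root of $\E e^{-\alpha V}=1-\theta$, which does not depend on the
sequence. Thus $G(ue^{1+t})/G(ue)\to e^{-\alpha t}$, and $G$ has index $\alpha$.

Suppose next that $\theta\ge\P(W<1)$. For $\rho>1$ and $1\le e^\eps\le\sqrt\rho$,
\[\Phi_\eps(u)\le\P(W<e^\eps)\,G(u)-\P(\rho^{-1/2}<W<1)\,G(\rho u).\]
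With \eqref{sand} this gives
\[\P(\rho^{-1/2}<W<1)\,\limsup_{u\to\infty}\frac{G(\rho u)}{G(u)}\le\P(1\le W<e^\eps).\]
Let $\eps\to0$, or take $\eps=0$ if $Q\ge0$. By \eqref{supp}, $G$ has index $\infty$.

(iii) If the iid maxima have a limit law, it is of type I or II, since $G>0$. So $G$ has an index
$\alpha\in(0,\infty]$. Then $\lambda\sim\theta_\alpha G$ by (i), and Proposition~\ref{phantom}
gives the stated limit for $R_n^*$.

Conversely, let the maxima of $(R_n)$ have a limit law. By Proposition~\ref{phantom}, the
distribution function $e^{-\lambda}$ is in a domain of attraction. So $\lambda$ has an index
$\alpha\in(0,\infty]$. It suffices to prove that $G\sim\lambda/\theta_\alpha$. Choose $\rho>1$
with $\P(W<1/\rho)>0$. Summing \eqref{low} over the levels $\rho^ju$ gives
\[\lambda(u)\le G(u)=O\Big(\sum_{j\ge0}\lambda(\rho^ju)\Big)=O(\lambda(u)).\]
If $\alpha=\infty$, it follows that $G$ has index $\infty$, and (i) finishes the proof.

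If $\alpha<\infty$, let $f$ be any subsequential limit of $G(u_ne^t)/\lambda(u_n)$, $t\ge0$. The
function $\varphi(t)=e^{\alpha t}f(t)$ is bounded. By \eqref{limeq},
\[\varphi(t)=1+\E\big[e^{-\alpha V}\varphi(t+V)\big]\qquad\mbox{a.e.}\]
Since $\E e^{-\alpha V}=1-\theta_\alpha<1$, the right side is a contraction of
$L^\infty[0,\infty)$. Its fixed point is the constant $1/\theta_\alpha$. As $f$ is monotone,
$\varphi(1)=1/\theta_\alpha$. Hence $G(eu)/\lambda(eu)\to1/\theta_\alpha$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{mt}]
Relation \eqref{tail} is Proposition~\ref{main}, and it gives $nG(b_n+y/a_n)\to e^{-y}$. If
$\P(M=1)=0$, then $W=M_1<1$, and Theorem~\ref{gt}(iii) applies with $\theta_\infty=1$.

Let $\P(M=1)>0$, with $\nu$ and $S_k$ as in the proof of Proposition~\ref{main}. Given $R_0>u$,
the overshoot $R_0-u$ converges in law to an exponential variable $\mathcal E$ of rate $\gamma$,
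independent of the coefficients. We have $R_k=R_0+S_k$ for $k<\nu$. By \eqref{path},
$R_k\le(M_\nu+o(1))R_0$ for $\nu\le k\le\zeta(R_0)$. So \eqref{lam} gives $\lambda/G\to\theta$,
where
\begin{equation}\label{thetaatom}
\theta=\P(\mathcal E+S_k\le0\mbox{ for all }1\le k<\nu).
\end{equation}
This is at least $\P(\nu=1)=1-\P(M=1)$, with equality if $Q\ge0$. Proposition~\ref{phantom} now
completes the proof of (i). Part (ii) follows from Proposition~\ref{nec} and
Theorem~\ref{gt}(iii).
\end{proof}

\section{Remarks}
{\bf1.} Relation \eqref{tail} implies $-\ln G(x)\sim\int^xs(t)\,dt$, just as \eqref{Qass} implies
$H(x)\sim\int_0^xh$. So $\int^{b_n}s(t)\,dt\sim\ln n$. Since $s$ is increasing, this determines
$b_n$ up to a factor $1+o(1)$. (An analogue of $s$ governs the tails of exponential functionals
of subordinators \cite{haas,ms}.) For example, let $\P(M>1-\delta)=\delta^{\beta+o(1)}$ with
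$\beta>0$, as for a $\operatorname{Beta}(\alpha,\beta)$ multiplier. Then
$-\ln\E e^{-tD}\sim\beta\ln t$, and \eqref{sdef} becomes $\ln\E e^{sQ}\sim\beta\ln(sx)$. For
standard normal noise we get
\[a_n\sim\sqrt{2\beta\ln\ln n},\qquad b_n\sim\frac{\ln n}{\sqrt{2\beta\ln\ln n}}.\]
For $\F(x)\sim Kx^\alpha e^{-x^r}$ with $r>1$ we get
$a_n\sim r\big(\frac\beta{r-1}\ln\ln n\big)^{1-1/r}$ and $b_n\sim(\ln n)/a_n$. These expressions
may replace $a_n$ in Theorem~\ref{mt}. They are not precise enough to replace the quantile $b_n$.

{\bf2.} Constant noise is an extreme case of the failure of \eqref{dbl}, and
\cite[Theorem~1]{h} needs a further hypothesis on $M$. Let $Q=1$ and $\P(M=1)=\P(M=m)=1/2$, with
$0<m<1$. Then $R=\nu_0+Y$, where $Y=\sum_{k\ge1}m^k\nu_k$ and the $\nu_k$ are iid with
$\P(\nu_k>j)=2^{-j}$ for integers $j\ge0$. Since $\E2^Y<\infty$, as $j\to\infty$ through the
integers
\[2^jG(j+t)\to\psi(t)=\E\,2^{-\lfloor t-Y\rfloor}\in(0,\infty).\]
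In particular $G(j+1)/G(j)\to1/2$. Membership in the type I domain would therefore force
$\psi(2/3)/\psi(1/3)=2^{-1/3}$. But this ratio tends to 1 as $m\to0$, by dominated convergence.
The other two domains are excluded as before. So for small $m$ the maxima have no limit law, by
Theorem~\ref{gt}(iii). The gap in \cite[Section~3.1]{h} is that the interpolation weights
$\alpha_n$ used there depend on $x$.

{\bf3.} Condition \eqref{dbl} entered the proof of Theorem~\ref{mt}(i) only through
\eqref{absorb}. In particular, it is not needed when $\P(M=1)>0$. When \eqref{dbl} fails we do
not classify the remaining individual multipliers that still give a type I limit. The
independence of $M$ and $Q$ and the monotonicity of $h$ are used throughout the proof of
Theorem~\ref{mt}, and we make no claim about that theorem without them.

\begin{thebibliography}{99}

\bibitem{air} G.~Alsmeyer, A.~Iksanov, and U.~R\"osler. On distributional properties of
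perpetuities. {\em J. Theoret. Probab.}, 22:666--682, 2009.

\bibitem{bdh} A.~A. Balkema and L.~de~Haan. Residual life time at great age. {\em Ann. Probab.},
2:792--804, 1974.

\bibitem{bkr} A.~A. Balkema, C.~Kl\"uppelberg, and S.~I. Resnick. Densities with Gaussian tails.
{\em Proc. London Math. Soc. (3)}, 66:568--588, 1993.

\bibitem{bgt} N.~H. Bingham, C.~M. Goldie, and J.~L. Teugels. {\em Regular variation}. Cambridge
University Press, 1987.

\bibitem{bdm} D.~Buraczewski, E.~Damek, and T.~Mikosch. {\em Stochastic models with power-law
tails}. Springer, 2016.

\bibitem{bdim} D.~Buraczewski, P.~Dyszewski, A.~Iksanov, and A.~Marynych. On perpetuities with
gamma-like tails. {\em J. Appl. Probab.}, 55:368--389, 2018.

\bibitem{dhrrdv} L.~de~Haan, S.~I. Resnick, H.~Rootz\'en, and C.~G. de~Vries. Extremal behaviour
of solutions to a stochastic difference equation with applications to ARCH processes.
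{\em Stochastic Process. Appl.}, 32:213--224, 1989.

\bibitem{feller} W.~Feller. {\em An introduction to probability theory and its applications},
Vol.~II. Second edition, Wiley, 1971.

\bibitem{goldie} C.~M. Goldie. Implicit renewal theory and tails of solutions of random
equations. {\em Ann. Appl. Probab.}, 1:126--166, 1991.

\bibitem{gg} C.~M. Goldie and R.~Gr\"ubel. Perpetuities with thin tails. {\em Adv. in Appl.
Probab.}, 28:463--480, 1996.

\bibitem{haas} B.~Haas. Precise asymptotics for the density and the upper tail of exponential
functionals of subordinators. arXiv:2106.08691.

\bibitem{h} P.~Hitczenko. Convergence to type I distribution of the extremes of sequences defined
by random difference equation. arXiv:1106.4281, 2011.

\bibitem{hw} P.~Hitczenko and J.~Weso{\l}owski. Perpetuities with thin tails revisited. {\em Ann.
Appl. Probab.}, 19:2080--2101, 2009.

\bibitem{ii} A.~Iksanov and O.~Iksanov. On the tails of Dickman-like perpetuities.
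arXiv:2604.14396, 2026.

\bibitem{kesten} H.~Kesten. Random difference equations and renewal theory for products of random
matrices. {\em Acta Math.}, 131:207--248, 1973.

\bibitem{k17} B.~Ko{\l}odziejek. Logarithmic tails of sums of products of positive random
variables bounded by one. {\em Ann. Appl. Probab.}, 27:1171--1185, 2017.

\bibitem{k18} B.~Ko{\l}odziejek. On perpetuities with light tails. {\em Adv. in Appl. Probab.},
50:1119--1154, 2018.

\bibitem{lr} K.-S. Lau and C.~R. Rao. Integrated Cauchy functional equation and characterizations
of the exponential law. {\em Sankhy\=a Ser. A}, 44:72--90, 1982.

\bibitem{llr} M.~R. Leadbetter, G.~Lindgren, and H.~Rootz\'en. {\em Extremes and related
properties of random sequences and processes}. Springer, 1983.

\bibitem{lbk} J.~Le~Bihan and B.~Ko{\l}odziejek. Perpetuities with light tails and the local
dependence measure. arXiv:2503.18697, 2025.

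\bibitem{ms} M.~Minchev and M.~Savov. Asymptotics for densities of exponential functionals of
subordinators. arXiv:2104.05381.

\bibitem{perfekt} R.~Perfekt. Extremal behaviour of stationary Markov chains with applications.
{\em Ann. Appl. Probab.}, 4:529--548, 1994.

\bibitem{resnick} S.~I. Resnick. {\em Extreme values, regular variation, and point processes}.
Springer, 1987.

\bibitem{r86} H.~Rootz\'en. Extreme value theory for moving average processes. {\em Ann.
Probab.}, 14:612--652, 1986.

\bibitem{r88} H.~Rootz\'en. Maxima and exceedances of stationary Markov chains. {\em Adv. in
Appl. Probab.}, 20:371--390, 1988.

\bibitem{vervaat} W.~Vervaat. On a stochastic difference equation and a representation of
non-negative infinitely divisible random variables. {\em Adv. in Appl. Probab.}, 11:750--783,
1979.

\end{thebibliography}

\end{document}
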